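\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\peff}{\bar p_{\mathrm{eff}}}

\title{Conditioning on the Masks:\\ A Short Convergence Proof for TimelyFreeze}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Parameter freezing speeds up pipeline-parallel training by leaving out part of each
microbatch gradient. \citet{cho2026} bound the resulting convergence rate in terms of an
effective update probability, but their proof passes through four lemmas and a worst-case
bound on how often each parameter is frozen. We prove their theorem in one short
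calculation by conditioning on the freezing masks. The argument uses no auxiliary lemma
and no bound on the freeze ratio. It gives the same inequality for every stepsize up to
$1/L$, where $L$ is the smoothness constant, and a more precise one for every stepsize
below $2/L$.
\end{abstract}

\section{Introduction}

In pipeline-parallel training, a batch is split into microbatches that pass through the
stages of a model. \emph{TimelyFreeze} \citep{cho2026} shortens a training step by
freezing a random set of parameters in each microbatch. Its main guarantee, Theorem~D.13
of that paper, says that the usual nonconvex bound for stochastic gradient descent (SGD)
worsens only by a factor $1/\peff$. Here $\peff$ is the share of the squared gradient norm
that falls on updated parameters. The time-to-accuracy comparison of that paper is deduced
from this bound.

However, the original proof measures the two effects of a step in different ways. The
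first-order gain counts only the updated parameters, whereas the second-order cost is
bounded as though every parameter had moved. Comparing the two then requires a lower bound
on all update probabilities and a stepsize proportional to that bound.

In this paper, we hold the masks fixed while averaging over the data. The mean update is
then $D\nabla F$, where $D$ is the average of the masks, a diagonal matrix with entries in
$[0,1]$. The gain involves $D$ and the cost involves $D^2$, so the comparison reduces to
$d^2\le d$ for $d\in[0,1]$.

The paper makes two contributions:
\begin{itemize}[leftmargin=12pt,nosep]
\item \textbf{Direct proof}: We obtain the convergence theorem without computing the
variance caused by the masks and without a worst-case comparison step.
\item \textbf{Weaker hypotheses}: The same calculation removes the freeze-ratio assumption
and allows a range of stepsizes that does not depend on freezing.
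\end{itemize}

\section{Preliminary and Related Work}

\subsection{SGD with Parameter Freezing}

Let $F:\mathbb{R}^N\to\mathbb{R}$ be differentiable. We take $F^\star:=\inf F$ to be
finite, as the bounds below are otherwise vacuous. At step $t$, microbatch
$m\in\{1,\dots,M\}$ supplies a stochastic gradient $g_{t,m}$ and a random \emph{update
mask} $U_{t,m}$. We write the mask as a diagonal matrix, with entry $0$ for a frozen
parameter and $1$ for an updated one. From a fixed $\theta_1$ and with stepsize $\eta>0$,
the iterates are
\begin{equation}
\theta_{t+1}=\theta_t-\eta\Delta_t,
\qquad
\Delta_t:=\frac1M\sum_{m=1}^M U_{t,m}\,g_{t,m}.
\label{eq:update}
\end{equation}
Throughout, $h_t:=\nabla F(\theta_t)$.

\subsection{Convergence Analyses}

\textbf{Unmasked SGD.}
Our proof follows the standard outline of \citet[Theorem~2.1]{ghadimi2013}: apply
smoothness, separate the mean update from the noise, and telescope. The factor $2-L\eta$
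in our bound also appears there.

\textbf{Masked and Preconditioned SGD.}
\citet[Lemma~3]{li2019} allow a matrix stepsize that does not depend on the current
sample, and measure progress by its quadratic form. Closest to our argument,
\citet[Theorem~1]{mohtashami2022} allow one binary mask per step and bound the norm of the
masked gradient, with a stepsize that does not depend on the density of the mask. We owe
to these works the idea of measuring progress only where the step acts. In both, a single
matrix multiplies the whole stochastic gradient. In \eqref{eq:update}, each microbatch has
its own mask, and we use a single matrix only to describe the conditional mean.

\textbf{Other Treatments of Masking.}
\citet{ajalloeian2020} analyze biased gradients under a uniform bound on the bias. They
count random sparsification as noise, so their stepsize shrinks with the fraction of
coordinates kept. \citet{singh2025} give each worker a fixed backward mask, but normalize
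the average so that it is unbiased.

\subsection{Baseline Proof}
\label{sec:baseline}

The only earlier proof we know of the bound in terms of $\peff$ is that of
\citet[Appendix~D.1]{cho2026}. It has the form of the first- and second-moment analysis
in \citet[Section~4]{bottou2018}. Lemmas~D.9--D.11 compute $\E[\Delta_t\mid\theta_t]$,
bound its inner product with $h_t$ from below by $p_{\min}\|h_t\|^2$, and identify that
inner product exactly. Here $p_{\min}$ is a lower bound on every update probability.
Lemma~D.12 bounds the variance over masks and data together, giving
\[
\E\big[\|\Delta_t\|^2\mid\theta_t\big]\le(1+1/M)\|h_t\|^2+\sigma^2/M,
\]
where $\sigma^2$ bounds the variance of each stochastic gradient. The condition
$\eta\le p_{\min}/(L(1+1/M))$ then lets the gain absorb the first term on the right. We
use none of these lemmas.

\section{Convergence Analysis}

\subsection{Assumptions}

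\begin{assumption}[Smoothness]
\label{as:smooth}
There is $L>0$ such that
$F(y)\le F(x)+\langle\nabla F(x),y-x\rangle+\frac L2\|y-x\|^2$ for all $x,y$.
\end{assumption}

\begin{assumption}[Gradient Noise]
\label{as:noise}
For all $t$ and $m$, we have $\E[g_{t,m}\mid\theta_t]=h_t$ and
$\E[\|g_{t,m}-h_t\|^2\mid\theta_t]\le\sigma^2$.
\end{assumption}

\begin{assumption}[Independence]
\label{as:indep}
Given $\theta_t$, the $2M$ variables $U_{t,1},g_{t,1},\dots,U_{t,M},g_{t,M}$ are
independent.
\end{assumption}

The first two are Assumptions~D.1 and~D.2 of \citet{cho2026}. The third is equivalent to
their Assumptions~D.5 and~D.3 together, which say that the conditional law factors over
the pairs $(U_{t,m},g_{t,m})$ and within each pair. Their Assumption~D.4, the lower bound
$p_{\min}$, is not needed. All expectations below are finite.\footnote{Smoothness at
$y=x-\nabla F(x)/L$ gives $\|h_t\|^2\le2L(F(\theta_t)-F^\star)$. So if $F(\theta_t)$ is
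integrable, then $h_t$ is square integrable, and so is $\Delta_t$ by
Assumption~\ref{as:noise}. Smoothness and $F\ge F^\star$ then make $F(\theta_{t+1})$
integrable, and the claim follows by induction.}

\subsection{Auxiliary Definition}

\begin{definition}[Average Effective Update Probability]
\label{def:peff}
Let $D_t:=\frac1M\sum_{m=1}^M U_{t,m}$. For a horizon $T\ge1$, set
\[
\peff:=\frac{\sum_{t=1}^T\E\langle h_t,D_th_t\rangle}{\sum_{t=1}^T\E\|h_t\|^2},
\]
with $\peff:=1$ if the denominator is zero.
\end{definition}

This is the quantity in Definition~D.8 of \citet{cho2026}. Their numerator has the
diagonal matrix of average update probabilities, $\E[D_t\mid\theta_t]$, in place of $D_t$.
The two numerators are equal because $h_t$ is a function of $\theta_t$.

\subsection{Iteration Complexity under Freezing}

\begin{theorem}[Convergence under Freezing]
\label{thm:main}
Let Assumptions~\ref{as:smooth}--\ref{as:indep} hold and let $0<\eta<2/L$. For every
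horizon $T\ge1$ with $\peff>0$,
\begin{equation}
\frac1T\sum_{t=1}^T\E\|\nabla F(\theta_t)\|^2
\le\frac1{2-L\eta}
\left(\frac{2(F(\theta_1)-F^\star)}{\peff\,\eta\,T}
+\frac{L\eta}{\peff}\cdot\frac{\sigma^2}{M}\right).
\label{eq:main}
\end{equation}
In particular, for $\eta\le1/L$ the bound holds without the factor $1/(2-L\eta)$.
\end{theorem}

\begin{proof}
Write $\E_t$ for expectation given $\theta_t$ \emph{and the masks}
$U_{t,1},\dots,U_{t,M}$. By Assumptions~\ref{as:noise} and~\ref{as:indep}, under this
conditioning
\[
\Delta_t-D_th_t=\frac1M\sum_{m=1}^M U_{t,m}(g_{t,m}-h_t)
\]
is an average of $M$ independent centered vectors. Each has second moment at most
$\sigma^2$, since a mask cannot lengthen a vector. Thus $\Delta_t$ has mean $D_th_t$ and
variance at most $\sigma^2/M$, and smoothness gives
\begin{align*}
\E_tF(\theta_{t+1})
&\le F(\theta_t)-\eta\langle h_t,D_th_t\rangle
 +\frac{L\eta^2}{2}\Big(\|D_th_t\|^2+\frac{\sigma^2}{M}\Big)\\
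&\le F(\theta_t)-\frac{\eta(2-L\eta)}{2}\langle h_t,D_th_t\rangle
 +\frac{L\eta^2\sigma^2}{2M}.
\end{align*}
The second line holds because $D_t$ is diagonal with entries in $[0,1]$, so that
$D_t^2\preceq D_t$. Take expectations and sum over $t\le T$. By
Definition~\ref{def:peff} and $F(\theta_{T+1})\ge F^\star$,
\[
\frac{\eta(2-L\eta)}{2}\,\peff\sum_{t=1}^T\E\|h_t\|^2
\le F(\theta_1)-F^\star+\frac{TL\eta^2\sigma^2}{2M},
\]
which is \eqref{eq:main}.
\end{proof}

\textbf{Recovering the Original Statement.}
Theorem~D.13 of \citet{cho2026} asserts \eqref{eq:main} without the factor $1/(2-L\eta)$.
It assumes in addition that every update probability is at least $p_{\min}$ and that
$0<\eta\le p_{\min}/(L(1+1/M))$. These hypotheses give $\peff\ge p_{\min}>0$ and
$\eta\le1/L$. Hence that theorem, with its constants, is a special case of
Theorem~\ref{thm:main}.

\textbf{Sufficient Number of Steps.}
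Let $\eta\le1/L$ and $C:=2(F(\theta_1)-F^\star)/\eta$. The left side of \eqref{eq:main} is
at most $\varepsilon$ whenever
\begin{equation}
T\,\big(\peff\,\varepsilon-L\eta\sigma^2/M\big)\ge C.
\label{eq:steps}
\end{equation}
We then say that $T$ steps \emph{certify} accuracy $\varepsilon$. Since $\peff$ depends on
$T$, this condition is implicit. It becomes explicit when $\peff$ is replaced by a lower
bound valid for all $T$. The no-freezing baseline is the case $U_{t,m}=I$, for which
$\peff=1$.

\subsection{Time-to-Accuracy Comparison}

Theorem~D.15 of \citet{cho2026} converts these sufficient step counts into time, taking
the duration of a step to be constant. The next statement gives that conversion with the
rounding made explicit. Like the original, it compares the guarantees for two runs,
either of which may reach the target sooner than guaranteed.

\begin{corollary}[Noise-free Time Ratio]
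\label{cor:tta}
In the setting of Theorem~\ref{thm:main}, let $\sigma=0$, $\eta\le1/L$ and $C>0$. Suppose
that a step takes time $\tau>0$ without freezing and $\kappa\tau>0$ with freezing. Let
$\varepsilon:=C/(\peff T)$, the best accuracy certified by $T$ steps with freezing. Let $R$
be the duration of these steps divided by the time the baseline needs to certify
$\varepsilon$, from the same $\theta_1$ and with the same $\eta$. Then
\[
\frac{\kappa}{\peff+1/T}<R\le\frac{\kappa}{\peff}.
\]
In particular, $R<1$ if $\kappa<\peff$.
\end{corollary}

\begin{proof}
By \eqref{eq:steps}, the baseline needs $\lceil C/\varepsilon\rceil=\lceil\peff T\rceil$
steps. Hence $R=\kappa T/\lceil\peff T\rceil$, and
$\peff T\le\lceil\peff T\rceil<\peff T+1$.
\end{proof}

\section{Discussion}

\subsection{Comparison with the Baseline Proof}

Table~\ref{tab:compare} sets the proof beside that of Section~\ref{sec:baseline}. The
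saving comes from the order of the expectations. We average over the masks only after the
bound has become linear in them, so their variance never enters.

Any proof of the theorem must cover ordinary minibatch SGD, and for $U_{t,m}=I$ ours is
the standard proof of that case. Once the masks are fixed, freezing adds just two
inequalities to it: $\|U_{t,m}v\|\le\|v\|$ and $D_t^2\preceq D_t$.

\begin{table}[ht]
\centering
\caption{Two proofs of the bound in Theorem~D.13 of \citet{cho2026}.}
\label{tab:compare}
\begin{tabular}{lll}
\toprule
 & Baseline proof & This paper\\
\midrule
Auxiliary lemmas & four & none\\
Variance to be bounded & masks and data & data only\\
Cost compared with gain through & $p_{\min}$ & $d^2\le d$\\
Bound on the freeze ratio & required & not required\\
Largest stepsize & $p_{\min}/(L(1+1/M))$ & $1/L$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Freeze Budgets}

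The linear program in TimelyFreeze bounds the \emph{average} freeze ratio over the
backward actions of a stage by a budget $r_{\max}$. A feasible schedule may therefore
freeze a stage entirely for one microbatch, and then no positive $p_{\min}$ exists.
Theorem~\ref{thm:main} still applies to the SGD model \eqref{eq:update} when $r_{\max}<1$.
If the frozen parameters are chosen uniformly at random, the budget gives
$\E[D_t\mid\theta_t]\succeq(1-r_{\max})I$. Hence $\peff\ge1-r_{\max}$ over any run whose
steps obey the budget.

\subsection{Tightness}

Take $N=M=1$, $\sigma=0$, $F(\theta)=L\theta^2/2$, $\theta_1\ne0$ and $0<\eta<2/L$. Let
the masks be independent, each equal to $1$ with probability $p\in(0,1]$. Then $\peff=p$
and $\E\theta_{t+1}^2=\rho\,\E\theta_t^2$, where $\rho:=1-pL\eta(2-L\eta)\in[0,1)$.
Summing the geometric series gives
\[
\frac1T\sum_{t=1}^T\E\|h_t\|^2
=\frac{1-\rho^T}{2-L\eta}\cdot\frac{2(F(\theta_1)-F^\star)}{p\,\eta\,T}.
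\]
Since $\rho^T\to0$, the constant in the first term of \eqref{eq:main} cannot be lowered
for any $p$ or $\eta$ when $M=1$. The example also shows that the factor $1/(2-L\eta)$
cannot in general be dropped once $\eta>1/L$.

\section{Conclusion}

Conditioning on the masks reduces the convergence theorem for TimelyFreeze to the standard
SGD calculation and the inequality $d^2\le d$. The resulting proof needs one assumption
fewer and keeps the full stepsize range of SGD without freezing. As with the original
theorem, the analysis concerns SGD, and adaptive optimizers such as AdamW remain outside
its scope.

\end{document}
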